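\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf When Can Langevin Dynamics Start from Its Own Training Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Chen, Sridharan and Wu showed that Langevin dynamics with a Lipschitz, $L^2$-accurate score estimate can fail when it starts from the polynomially many samples used to learn that estimate. We determine how large the training set must be for this to become impossible. For a standard Gaussian in $\R^d$, score error $\eps\ge e^{-cd}$, and a fixed, sufficiently large Lipschitz bound, the threshold is
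\[
n=\Big(\frac{d}{\log(1/\eps)}\Big)^{d/6}e^{\pm O(d)}.
\]
This follows from matching upper and lower bounds that hold for every smooth target, with no convexity or isoperimetric assumption. We also determine how stable the learning rule must be. If replacing one sample changes the estimate by a $\gamma$-Lipschitz field, then for well-conditioned targets reuse is safe precisely when $\gamma^2d\,n^{-6/d}\lesssim\log(1/\eps)$. The extremal estimates do not memorize. They are exact near almost all training points, and they nudge each departing trajectory into a trap that does not depend on the data.
\end{abstract}

\section{Introduction}

Score matching turns samples from a target $\pi$ on $\R^d$ into an estimate $\hat s$ of the score $s=\nabla\log\pi$, with a guarantee of the form $\|\hat s-s\|_{L^2(\pi)}\le\eps$. Langevin dynamics driven by $\hat s$ can use this guarantee only while it stays where $\pi$ has its mass. It is therefore natural to start it from data. If the starting points are independent of $\hat s$, the score error costs at most $\eps\sqrt t$ in Total Variation (TV) distance at time $t$, in expectation \cite{KV,KLV}.

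\textbf{Our focus:} Cao, Chen, Sridharan and Wu \cite{CCSW} showed that independence matters. For $\pi=N(0,I_d)$ and $n=\mathrm{poly}(d)$ training points, they build a potential well of radius $\Theta(\sqrt d)$ around each point. The resulting estimate is Lipschitz and has error $e^{-\Omega(d)}$, but a trajectory started at a training point stays in its well for an exponentially long time.

Such a failure cannot persist for all $n$. Once the training points are dense enough, a Lipschitz field cannot treat them differently from fresh points. Nor can it occur if $\hat s$ depends weakly enough on each sample. This raises the following question.
\begin{center}
\textbf{Main Question:} \emph{How many samples, or how much stability, make it safe\\ to start Langevin dynamics from the training set?}
\end{center}
For the sample size, two guesses suggest themselves. Wells of radius $\Theta(\sqrt d)$ stop being negligible under $\pi$ at $n=e^{\Theta(d)}$. Balls of unit radius around the data cover most of $\pi$ at $n\approx d^{d/2}$. Neither gives the threshold. The closest earlier work is as follows.
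\begin{itemize}
\item Koehler and Vuong \cite{KV} and Koehler, Lee and Vuong \cite{KLV} analyze data-based initialization, including for multimodal targets. They require starting points that were not used in training. Lee, Lu and Tan \cite{LLT} handle $L^2$ error from a start that is warm in $\chi^2$ divergence, which an empirical measure is not.
\item Under a log-Sobolev inequality, Yang and Wibisono \cite{YW} prove robustness to sub-Gaussian score error. Gu, Tian, Yang and Zhu \cite{GTYZ} strengthen \cite{CCSW} by showing that moment and sub-Weibull bounds do not suffice for any algorithm that only queries $\hat s$. Their algorithms receive no samples.
\item Our stability condition is a version of uniform stability \cite{BE}. Farghly, Rebeschini, Deligiannidis and Doucet \cite{FRDD} use a related notion to study generalization in diffusion models. Here generalization is assumed, and stability is needed for a different purpose.
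\end{itemize}
To our knowledge, no earlier result shows that reuse is safe for all Lipschitz, $L^2$-accurate estimates at some sample size, or that it can fail at superexponential sample sizes with a bounded Lipschitz constant.

\subsection{Main Results}

Let $\Lambda$ bound the Lipschitz constant of $\hat s$. Let $\gamma$, the \emph{influence}, bound the Lipschitz constant of the change in $\hat s$ when one sample is replaced. One can always take $\gamma=2\Lambda$. Put $L=\log(\sqrt\Lambda/\eps)$ and $\rho_*=(\Lambda\gamma^2d/L)^{1/3}$.
\begin{enumerate}
\item \textbf{Theorem \ref{thm:lower}, Subsection \ref{sub:lower}:} For every smooth target, if $\Lambda$ exceeds a constant multiple of its smoothness and $\gamma\gtrsim\Lambda\sqrt{L/d}$, there is an accurate learning rule whose sampling error is at least the $\pi$-mass of $\{x:n\pi(x)\le(c\rho_*)^{d/2}\}$, minus $e^{-L}$.
\item \textbf{Theorem \ref{thm:upper}, Subsection \ref{sub:upper}:} After a burn-in and up to time $e^L/\Lambda$, every accurate learning rule has sampling error at most the $\pi$-mass of $\{x:n\pi(x)\le(C\rho_*)^{d/2}\}$, plus $e^{-\Omega(L)}$.
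\item \textbf{Theorem \ref{thm:stable}, Subsection \ref{sub:upper}:} For $\alpha$-strongly log-concave targets, influence $\gamma\lesssim\alpha\sqrt{L/d}$ makes reuse safe at every sample size.
\item \textbf{Corollaries \ref{cor:size} and \ref{cor:law}, Subsection \ref{sub:threshold}:} For every smooth log-concave target, with differential entropy $h(\pi)$, the critical sample size without a stability assumption is given by
\[
\log n=h(\pi)+\frac d2\log\Lambda+\frac d6\log\frac dL\pm O(d).
\]
For well-conditioned targets, the boundary in the $(n,\gamma)$ plane is $\gamma^2d\,n^{-6/d}\asymp L$.
\end{enumerate}

\paragraph{Significance of our results:}
More data is not a practical substitute for fresh starting points. For a Gaussian and $\eps=1/\mathrm{poly}(d)$, a worst-case guarantee takes $d^{(1/6+o(1))d}$ samples. Stability is a substitute: with $n=\mathrm{poly}(d)$, the critical influence is of order $\sqrt{\log(1/\eps)/d}$. This is far below the constant influence of the wells in \cite{CCSW}.

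The results also separate the failure from memorization. In our construction $\hat s$ and all its derivatives are exact at almost every training point. Comparing the error at training points with the error at test points would show no overfitting.

\section{Background and Notation}

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The closed ball is $B(x,R)$, the law of $X$ is $\cL(X)$, and $B_t$ is standard Brownian motion in $\R^d$. Measures are identified with their densities. The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{Langevin Dynamics}

Throughout, $\pi=e^{-V}$ is a probability density with $V\in C^2(\R^d)$ and $\|\nabla^2V\|_{\rm op}\le\beta$, and $s=-\nabla V$. For a Lipschitz field $b$, the \emph{$b$-diffusion} solves $\dd X_t=b(X_t)\dd t+\sqrt2\,\dd B_t$, and $P^b_t$ is its semigroup. The semigroup $P_t=P^s_t$ is reversible for $\pi$. Its spectral gap $\lambda\in[0,\beta]$ is the largest number with $\lambda\,\mathrm{Var}_\pi(f)\le\|\nabla f\|_2^2$ for all smooth $f$. We allow $\lambda=0$.

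\subsection{Learning Rules}

The training set $S=(x_1,\dots,x_n)$ consists of independent draws from $\pi$.

\begin{definition}\label{def:rule}
Let $\Lambda\ge\beta$, $0<\gamma\le2\Lambda$ and $0<\eps<\sqrt\Lambda$. A \emph{$(\Lambda,\gamma,\eps)$-rule} is a measurable map $S\mapsto\hat s_S$ such that:
\begin{enumerate}
\item $\hat s_S:\R^d\to\R^d$ is $\Lambda$-Lipschitz;
\item $\|\hat s_S-s\|_2\le\eps$;
\item $\hat s_S-\hat s_{S'}$ is $\gamma$-Lipschitz whenever $S$ and $S'$ differ in one entry.
\end{enumerate}
\end{definition}
For $\gamma=2\Lambda$ the third condition follows from the first. As in \cite{CCSW}, a rule may depend on $\pi$, since we ask what these conditions alone imply. Writing $\hat s=\hat s_S$, we study
\begin{equation}\label{eq:sde}
\dd X_t=\hat s(X_t)\,\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim\mu_n:=\frac1n\sum_{i=1}^n\delta_{x_i},
\end{equation}
and its worst-case error
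\[
\Err_n(t)=\sup_{(\Lambda,\gamma,\eps)\text{-rules}}\E\,\TV\big(\cL(X_t\mid S),\pi\big).
\]
Our bounds are stated in terms of
\[
L=\log\frac{\sqrt\Lambda}{\eps},\qquad \rho_*=\Big(\frac{\Lambda\gamma^2d}{L}\Big)^{1/3},\qquad M_n(\rho)=\pi\big(\{x:n\pi(x)\le\rho^{d/2}\}\big).
\]
Informally, $M_n(\rho)$ is the mass of the region where the spacing between training points is at least of order $\sqrt{d/\rho}$.

Rescaling space by $\sqrt\Lambda$ and time by $\Lambda$ divides $\beta,\gamma,\lambda,\rho$ and any convexity parameter by $\Lambda$, and leaves $L$ and $\eps\sqrt t$ unchanged. \emph{In the proofs of the theorems we therefore take $\Lambda=1$, so that $\eps=e^{-L}$.}

\section{Main Results}

\subsection{Failure without memorization}\label{sub:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $\Lambda\ge C\beta$, $L\ge2$ and $\gamma^2d\ge C\Lambda^2L$. For every $n$ there is a $(\Lambda,\gamma,\eps)$-rule, whose output is always a gradient field, with the following properties.
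\begin{enumerate}
\item Small $L^p$ error: $\|\hat s-s\|_p\le\sqrt{p\Lambda/2}\,e^{-2L/p}$ for every $p\ge1$.
\item Exact at the data: for each $i$, with probability at least $1-e^{-4L}$, $\hat s=s$ in a neighborhood of $x_i$.
\item Far from $\pi$: for every $t$ with $2\le\Lambda t\le e^d$,
\[
\E\,\TV\big(\cL(X_t\mid S),\pi\big)\ge M_n(c\rho_*)-e^{-L}.
\]
\end{enumerate}
\end{theorem}

The density always satisfies $\pi\le\beta^{d/2}$ (Lemma \ref{lem:score}). Hence, with $\gamma=2\Lambda$ and $\Lambda/\beta$ a large enough universal constant, the error is at least $1-e^{-L}$ for \emph{every} smooth target and all $n\le(d/L)^{d/6}$.

\textbf{Proof ideas of Theorem \ref{thm:lower}:} We add two kinds of terms to $\log\pi$.

\textbf{One trap:} The first term is periodic in about $L$ coordinates and ignores the data. It is supported on a set of mass at most $e^{-4L}$, and it is large enough that this set dominates the new equilibrium. Every point of $\R^d$ lies within $O(\sqrt L)$ of the bottom of this trap.

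\textbf{Many nudges:} Where $n\pi(x)\le(c/\tau)^{d/2}$, balls of radius about $\sqrt{\tau d}$ around the training points have negligible total mass. Such a ball can carry a $\gamma$-Lipschitz force of size $\gamma\sqrt{\tau d}$. Noise expels the trajectory in time about $\tau$, and for small $\tau$ the force cannot prevent this. It can, however, displace the trajectory by $\gamma\sqrt{d\tau^3}$ in a direction of our choice. This reaches the trap when $\gamma^2d\tau^3\gtrsim L$, that is, when $1/\tau\lesssim\rho_*$. The full proof is in Section \ref{sec:lowerproof}.

\subsection{When reuse is safe}\label{sub:upper}

The next result shows that no rule does substantially more damage than this one.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $\rho\ge2\Lambda$ and $t\ge3/\Lambda$,
\[
\Err_n(t)\le M_n(C\rho)+Ce^{-d/8}+C\exp\Big(\frac{C\Lambda\gamma^2d}{\rho^3}\Big)\Big(\eps\sqrt t+\frac{e^{-\lambda t/4}}{\sqrt{\Lambda t}}\Big).
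\]
\end{theorem}

The last term tends to zero even when $\lambda=0$, so the theorem applies to targets with arbitrarily slow mixing.

\textbf{Proof ideas of Theorem \ref{thm:upper}:} Run the exact diffusion $Y$ from $\mu_n$. At time $\tau=1/\rho$, its law given $S$ is within about $M_n(C\rho)$ of $\pi$. So $\hat s$ is accurate at $Y_\tau$, however it was trained. Lipschitz continuity then bounds the error \emph{backwards} along the path, which gives $|X_\tau-Y_\tau|\lesssim1+\gamma\sqrt{d\tau^3}$. Finally, a Harnack inequality shows that a displacement $D$ from stationarity amplifies the effect of score error by at most $e^{O(D^2)}$.

When $n=\mathrm{poly}(d)$, the diffusion does not cover $\pi$ in a short time. In that regime we use contraction instead.

\begin{theorem}[Stable Rules]\label{thm:stable}
Suppose that $\nabla^2V\succeq\alpha I_d$ and $\gamma\le\alpha/2$. For every $n\ge1$ and $t>0$,
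\[
\Err_n(t)\le C\sqrt{\Lambda d/\alpha}\;e^{-\alpha t/2}+Ce^{4\gamma^2d/\alpha^2}\Big((\eps\sqrt t)^{1/2}+e^{-d/2}\Big).
\]
\end{theorem}

Both theorems are proved in Section \ref{sec:upperproofs}.

\begin{remark}[Memorization stops much earlier than failure]
Let $\pi=N(0,I_d)$, fix $\Lambda$, and let $d\to\infty$ with $n^{1/d}\to\infty$. In the proof of Theorem \ref{thm:upper} we can then take $\tau\to0$. Estimate \eqref{eq:track} and Gr\"onwall's inequality show that, for every rule, $|X_t-Y_t|=o(\sqrt d)$ in probability at each fixed time. So no rule can hold trajectories in wells as in \cite{CCSW}. Reuse nevertheless fails up to $n\approx(d/L)^{d/6}$.
\end{remark}

\subsection{The threshold}\label{sub:threshold}

\begin{corollary}[Critical Sample Size]\label{cor:size}
Assume the hypotheses of Theorem \ref{thm:lower}, with $L\ge3$, and let $\min\{L/\lambda,\,e^{L/2}/\Lambda\}\le t\le e^L/\Lambda$. Then
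\begin{equation}\label{eq:twosided}
M_n(c\rho_*)-e^{-L}\le\Err_n(t)\le M_n(C\rho_*)+Ce^{-L/8}.
\end{equation}
Suppose also that $\pi$ is log-concave, and set $h(\pi)=\int V\dd\pi$ and $n_*=e^{h(\pi)}\rho_*^{d/2}$. Then
\[
\Err_n(t)\ge1-2e^{-L}\ \text{ if }n\le e^{-Cd}n_*,\qquad
\Err_n(t)\le Ce^{-L/8}\ \text{ if }n\ge e^{Cd}n_*.
\]
\end{corollary}

Taking $\gamma=2\Lambda$ gives the threshold stated in the introduction, for all $3\le L\le cd$. For well-conditioned targets we can also drop the lower bound on $\gamma$.

\begin{corollary}[Sample Size versus Stability]\label{cor:law}
Suppose that $I_d\preceq\nabla^2V\preceq\beta I_d$, $\Lambda\ge C\beta$, $\max\{2,\log d\}\le L\le d$, and $2L\le t\le e^L/\Lambda$. There are $c_\Lambda,C_\Lambda>0$, depending only on $\Lambda$, such that for all $n\ge1$ and $0<\gamma\le2\Lambda$:
\begin{enumerate}
\item if $\gamma^2d\,n^{-6/d}\ge C_\Lambda L$, then $\Err_n(t)\ge1-e^{-L}$;
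\item if $\gamma^2d\,n^{-6/d}\le c_\Lambda L$, then $\Err_n(t)\le C_\Lambda e^{-L/8}$.
\end{enumerate}
\end{corollary}

The corollaries are proved in Section \ref{sec:corproofs}.

\section{Conclusion}

The safety of reusing training data is decided by two lengths. One is the distance by which a learning rule can displace a trajectory before its starting point becomes unrecognizable. The other is the distance $\sqrt{L/\Lambda}$ at which an accurate score can hide a trap. Comparing them locates the threshold up to a constant factor in $n^{1/d}$ and in $\gamma$.

Our results concern continuous time and worst-case rules. They do not show that a particular training algorithm produces the nudges. The sharp constant in $n^{1/d}$, the case where $\Lambda$ is close to $\beta$, and the corresponding exponent for underdamped dynamics remain open.

\section{Technical Preliminaries}

The tools in this section are known or are minor variants of known results. We prove them in the forms we need. The first is the sub-Gaussian bound for Lipschitz scores; see \cite{AC}.

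\begin{lemma}\label{lem:score}
We have $\pi(x)\le\beta^{d/2}$ for all $x$. If $\Pi$ is an orthogonal projection of rank $k$, then $\pi(|\Pi s|>3\sqrt{\beta k})\le e^{-3k/2}$.
\end{lemma}
\begin{proof}
Smoothness gives $\pi(x+u)\ge\pi(x)\exp(\langle s(x),u\rangle-\beta|u|^2/2)$. Integrating in $u$ proves the first claim. Integrating in $x$ gives $\int e^{\langle s,u\rangle}\dd\pi\le e^{\beta|u|^2/2}$. Average this over $u\sim N(0,\Pi/(2\beta))$ to get $\int e^{|\Pi s|^2/(4\beta)}\dd\pi\le2^{k/2}$, and apply Markov's inequality.
\end{proof}

\begin{lemma}[Short Times]\label{lem:short}
For $t,\eta\in(0,1]$, the event
\[
\cB(t,\eta)=\Big\{\sup_{u\le t}\big||B_u|^2-ud\big|\le\eta td\Big\}
\]
has probability at least $1-2e^{-\eta^2d/8}$. Let $b$ be $1$-Lipschitz with $|b(x)|\le3\sqrt d$. On $\cB(t,\eta)$, the $b$-diffusion from $x$ satisfies, for all $u\le t$,
\[
|X_u-x|\le14\sqrt{td},\qquad|X_u-x-\sqrt2B_u|\le17t\sqrt d.
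\]
\end{lemma}
\begin{proof}
The process $|B_u|^2-ud$ is a martingale, and $\E e^{\theta(|B_t|^2/t-d)}\le e^{2\theta^2d}$ for $|\theta|\le1/4$. Doob's inequality with $\theta=\pm\eta/4$ gives the probability bound. On the event, $\sqrt2|B_u|\le2\sqrt{td}$. Gr\"onwall's inequality then gives $|X_u-x|\le e(3t\sqrt d+2\sqrt{td})\le14\sqrt{td}$. Hence $|b(X_u)|\le17\sqrt d$, which gives the last bound.
\end{proof}

\begin{lemma}[Stopped Girsanov Bounds]\label{lem:girsanov}
Let $b$ be Lipschitz and let $X$ be the $b$-diffusion from $z$. Let $Z_0=z$ and $\dd Z_u=(b(Z_u)+\xi_u)\dd u+\sqrt2\,\dd B_u$, where $\xi$ is progressively measurable and $J=\int_0^t|\xi_u|^2\dd u<\infty$ almost surely. Regard $X$ and $Z$ as paths on $[0,t]$. For every $K>0$ and every measurable $g$ with values in $[0,1]$,
\begin{align}
\E g(X)&\le e^{K/4}\Big(\sqrt{\E g(Z)^2}+\sqrt{\PP(J\ge K)}\Big),\label{eq:g1}\\
\TV(\cL(X),\cL(Z))&\le\PP(J\ge K)+\sqrt{\E\min\{J,K\}}.\label{eq:g2}
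\end{align}
In particular, $\TV(\cL(X),\cL(Z))\le\sqrt{\E J}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the minimum of $t$ and the first time $u$ at which $\int_0^u|\xi|^2=K$. Define
\[
\frac{\dd Q}{\dd\PP}=\exp\Big(-\frac1{\sqrt2}\int_0^\sigma\langle\xi_u,\dd B_u\rangle-\frac14\int_0^\sigma|\xi_u|^2\dd u\Big).
\]
This density has mean one and second moment at most $e^{K/2}$. Under $Q$, the process $B_u+2^{-1/2}\int_0^{u\wedge\sigma}\xi$ is a Brownian motion. By pathwise uniqueness, the $b$-diffusion that it drives equals $Z$ on $\{J<K\}$. Therefore
\[
\E_Q[g(Z)\one_{J<K}]\le\E g(X)\le\E_Qg(Z)+Q(J\ge K).
\]
The upper bound and Cauchy--Schwarz give \eqref{eq:g1}. The lower bound gives $\E g(Z)-\E g(X)\le\PP(J\ge K)+\TV(\PP,Q)$. Since $\mathrm{KL}(\PP\|Q)=\frac14\E\min\{J,K\}$, Pinsker's inequality gives \eqref{eq:g2}. For the last claim let $K\to\infty$.
\end{proof}

The next lemma is a two-drift form of Wang's Harnack inequality \cite{Wang}, proved by the coupling method of \cite{ATW}.

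\begin{lemma}\label{lem:harnack}
Let $b$ be $1$-Lipschitz, let $b'$ be Lipschitz, and let $g:\R^d\to[0,1]$ be measurable. For all $y,z$,
\[
P^b_1g(z)\le e^{1/2+2|z-y|^2}\bigg[\big(P_1^{b'}g^2(y)\big)^{1/2}+\Big(\int_0^1P_u^{b'}|b-b'|^2(y)\,\dd u\Big)^{1/2}\bigg].
\]
\end{lemma}
\begin{proof}
Let $Y$ be the $b'$-diffusion from $y$, and put $Z_u=Y_u+(1-u)(z-y)$. Then $Z_0=z$, $Z_1=Y_1$, and $|\xi_u|\le|b-b'|(Y_u)+2|z-y|$. Apply \eqref{eq:g1} with $K=2+8|z-y|^2$. The event $J\ge K$ implies $\int_0^1|b-b'|^2(Y_u)\dd u\ge1$, whose probability we bound by Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

Recall that $\Lambda=1$, so $\gamma\le2$. Set $m=\lceil L\rceil$ and $\delta=e^{-11}$. We will choose universal constants $a\ge1$ (large), then $C_1$ (large) and $\eta$ (small). Define $\tau$ and $R$ by
\[
\gamma^2d\,\tau^3=C_1m,\qquad R^2=2\tau d.
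\]
The constant $C$ in the hypotheses is chosen last. By enlarging it, we may assume that $\beta$, $\tau$ and $m/d$ are smaller than any required universal constants. In particular $\beta\le1/(16a^2)$, $\tau\le\eta^2$, $R^2\le d$ and $6m\le d$. Note also that $1/\tau\ge c\rho_*$.

\subsection{The construction}

\textbf{Constructing the trap:} Fix a smooth $1$-periodic $q:\R\to[0,1]$ that vanishes within distance $\delta$ of $\mathbb Z$ and equals $1$ at distance at least $2\delta$ from $\mathbb Z$. Fix a smooth $\kappa:\R\to[0,1]$ with $\kappa(0)=1$ and $\kappa=0$ on $[1/2,\infty)$. Write $z^{(j)}$ for the $j$th coordinate of $z$. For a shift $\zeta\in[0,a]^m$, define
\[
F(z)=\frac1m\sum_{j=1}^mq\Big(\frac{z^{(j)}-\zeta^{(j)}}a\Big),\qquad\Phi=24m\,\kappa(F),\qquad A=\{F\le1/2\}.
\]
If $z\in A$, at least half of the $m$ arguments of $q$ lie within $2\delta$ of $\mathbb Z$. For fixed $z$ and uniform $\zeta$, this has probability at most $2^m(4\delta)^{m/2}\le e^{-4m}$. By Fubini's theorem we can fix $\zeta$ so that
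\begin{equation}\label{eq:trapmass}
\pi(A)\le e^{-4m}.
\end{equation}
We have $|\nabla F|\le C/(a\sqrt m)$ and $\|\nabla^2F\|_{\rm op}\le C/(a^2m)$. So we can choose $a$ such that
\begin{equation}\label{eq:trapbounds}
|\nabla\Phi|\le\sqrt m,\qquad\|\nabla^2\Phi\|_{\rm op}\le1/4.
\end{equation}

\textbf{Choosing destinations:} For $x\in\R^d$ and $j\le m$, let $y^{(j)}$ be the point of $\zeta^{(j)}+a\mathbb Z$ nearest to $x^{(j)}$, breaking ties to the left. Define $\Gamma(x)^{(j)}=y^{(j)}+\delta(x^{(j)}-y^{(j)})$ for $j\le m$, and leave the other coordinates unchanged. The map $\Gamma$ is injective and piecewise affine with Jacobian $\delta^m$, and its image lies in $\{F=0\}$. The displacement $w(x)=\Gamma(x)-x$ satisfies $|w(x)|\le a\sqrt m$.

Let $\Pi$ project onto the first $m$ coordinates. For a small universal $c_1$, put
\[
G=\big\{x:\ |s(x)|\le\sqrt d,\ \ |\Pi s(x)|\le3\sqrt{\beta m},\ \ n\pi(x)\le(c_1/\tau)^{d/2}\big\}.
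\]
Lemma \ref{lem:score} gives
\begin{equation}\label{eq:Gmass}
\pi(G)\ge M_n(c\rho_*)-e^{-3m/2}-e^{-3d/2}.
\end{equation}
For $x\in G$ we have $V(\Gamma(x))-V(x)\le3\sqrt\beta\,am+\beta a^2m/2\le m$. Changing variables, for every measurable $v\ge0$,
\begin{equation}\label{eq:change}
\int_Gv(\Gamma(x))\,\pi(\dd x)\le e^m\delta^{-m}\int_{\{F=0\}}v\,\dd\pi=e^{12m}\int_{\{F=0\}}v\,\dd\pi.
\end{equation}
Also, for $x\in G$, the density on $B(x,2R)$ is at most $e^{4d}\pi(x)$, and this ball has volume at most $(C\tau)^{d/2}$. We choose $c_1$ so that
\begin{equation}\label{eq:ballmass}
\pi(B(x,2R))\le e^{-4d}/n\qquad\text{for all }x\in G.
\end{equation}

\textbf{Constructing the nudges:} Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi=1$. Define
\[
\varphi_x(z)=\frac1\tau\,\langle w(x),z-x\rangle\,\chi\Big(\frac{|z-x|^2}{R^2}\Big).
\]
This function is supported in $B(x,R)$ and vanishes near $x$. For a unit vector $\nu$, the function $y\mapsto\langle\nu,y\rangle\chi(|y|^2)$, its gradient, and the operator norm of its Hessian are bounded independently of $d$. By scaling,
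\begin{equation}\label{eq:bump}
\max\Big\{\frac{|\varphi_x|}{R^2},\ \frac{|\nabla\varphi_x|}{R},\ \|\nabla^2\varphi_x\|_{\rm op}\Big\}\le\frac{C|w(x)|}{\tau R}\le\frac{Ca\gamma}{\sqrt{C_1}}\le\frac\gamma8\le\frac14,
\end{equation}
where the third inequality is our choice of $C_1$.

Call $i$ \emph{active} if $x_i\in G$ and $|x_i-x_j|>2R$ for all $j\ne i$. The rule is
\[
\hat s=\nabla\Big(-V+\Phi+\sum_{i\text{ active}}\varphi_{x_i}\Big).
\]

\textbf{Regularity and small $L^p$ error:} The active balls $B(x_i,R)$ are disjoint. By \eqref{eq:bump}, the part of $\hat s$ that depends on the data is therefore $\gamma/8$-Lipschitz. With \eqref{eq:trapbounds}, this gives conditions 1 and 3 of Definition \ref{def:rule}. By \eqref{eq:ballmass}, the active balls have total mass at most $e^{-4d}$. Hence
\[
\|\hat s-s\|_p\le\sqrt m\,e^{-4m/p}+\sqrt d\,e^{-4d/p}\le\sqrt{p/2}\,e^{-2L/p},
\]
because $m,d\ge L$ and $\sup_{k>0}\sqrt k\,e^{-2k/p}=\sqrt{p/(4e)}$. This proves the first claim of the theorem, and $p=2$ gives condition 2 of the definition.

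Every active nudge vanishes near every training point, and $\Phi$ vanishes off the closed set $A$. So $\hat s=s$ near $x_i$ unless $x_i\in A$. The second claim follows from \eqref{eq:trapmass}.

\subsection{Far from the target}

Fix $t\in[2,e^d]$ and an index $i$. Let $b$ be the field that the same recipe, with the same $G$ and $\tau$, assigns to the other $n-1$ points. It is $1$-Lipschitz and independent of $x_i$. If $i$ is active, deleting $x_i$ changes the status of no other point, so $\hat s=b+\nabla\varphi_{x_i}$.

For the next two lemmas, fix $S$ such that $i$ is active. Write $x=x_i$, $w=w(x)$, $\varphi=\varphi_x$ and $t_0=9\tau\le1$. Note that $|\hat s(x)|=|b(x)|\le3\sqrt d$. Let $X$ be the $\hat s$-diffusion from $x$, and let $Z$ be the $b$-diffusion from $\Gamma(x)$ with the same Brownian motion.

\begin{lemma}[The nudge reaches its destination]\label{lem:nudge}
With probability at least $1-Ce^{-cd}$, we have $|X_{t_0}-x|\ge2R$ and $|X_{t_0}-Z_{t_0}|\le\sqrt m$.
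\end{lemma}
\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $\chi$. Work on the intersection of $\cB(t_0,\eta)$ with $\{\sup_{u\le t_0}|\langle w,B_u\rangle|\le\eta|w|R\}$. Its complement has probability at most $4e^{-\eta^2d/9}$. By Lemma \ref{lem:short}, $|X_u-x-\sqrt2B_u|=O(\sqrt\tau R)=O(\eta R)$. Hence, uniformly in $u\le t_0$,
\[
\frac{|X_u-x|^2}{R^2}=\frac u\tau+O(\eta),\qquad\langle w,X_u-x\rangle=O(\eta|w|R).
\]
At $u=t_0$ the first estimate gives $|X_{t_0}-x|\ge2R$ for small $\eta$. Next,
\[
\nabla\varphi(z)=\frac w\tau\,\chi\Big(\frac{|z-x|^2}{R^2}\Big)+\frac{2\langle w,z-x\rangle}{\tau R^2}\,\chi'\Big(\frac{|z-x|^2}{R^2}\Big)(z-x).
\]
It follows that $\nabla\varphi(X_u)=\tau^{-1}\chi(u/\tau)\,w+O(\eta|w|/\tau)$, and so
\[
\int_0^{t_0}\nabla\varphi(X_u)\,\dd u=w+O(\eta|w|).
\]
The noise cancels in the difference of the two processes:
\[
X_u-Z_u=-w+\int_0^u\nabla\varphi(X_{u'})\,\dd u'+\int_0^u\big(b(X_{u'})-b(Z_{u'})\big)\dd u'.
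\]
Gr\"onwall's inequality gives $|X_u-Z_u|=O(|w|)$ on $[0,t_0]$. Substituting this bound into the last integral yields $|X_{t_0}-Z_{t_0}|=O((\eta+\tau)|w|)=O(\eta a\sqrt m)$. Choose $\eta$ to be a small enough multiple of $1/a$.
\end{proof}

\begin{lemma}[No return]\label{lem:return}
A $b$-diffusion started at distance at least $2R$ from $x$ hits $B(x,R)$ before time $e^d$ with probability at most $Ce^{-cd}$.
\end{lemma}
\begin{proof}
Put $k=d/4$, $\ell=|z-x|$ and $f(z)=\ell^{-k}$. Since $d\ge8$ and $|b(z)|\le3\sqrt d+\ell$,
\[
\Delta f+\langle b,\nabla f\rangle\le k\ell^{-k-2}\big(-d/2+3\ell\sqrt d+\ell^2\big).
\]
The right side is negative for $\ell\le\sqrt d/8$, and at most $25k(\sqrt d/8)^{-k}$ otherwise. By Dynkin's formula, stopped on hitting $B(x,R)$, the hitting probability is at most $2^{-k}+25k\,e^d(8\sqrt{2\tau})^k$. This is at most $Ce^{-cd}$ once $8\sqrt{2\tau}\le e^{-8}$.
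\end{proof}

Define $g=P^b_{t-t_0}\one_{A^C}$ and $v=P^b_t\one_{A^C}$. Since $t-t_0\ge1$, Lemma \ref{lem:harnack} with $b'=b$ gives $g(z)\le e^{3m}\sqrt{g(y)}$ whenever $|z-y|\le\sqrt m$. Outside $B(x,R)$ the drifts $\hat s$ and $b$ agree. Lemmas \ref{lem:nudge} and \ref{lem:return}, the Markov property at $t_0$, and Jensen's inequality therefore give
\begin{equation}\label{eq:oneseed}
\PP(X_t\notin A\mid S,\,X_0=x_i)\le e^{3m}\sqrt{v(\Gamma(x_i))}+Ce^{-cd}\qquad\text{if $i$ is active.}
\end{equation}

\textbf{Averaging over the training point:} The function $v$ depends only on the other $n-1$ points. Condition on them, and let $U$ be the union of their active balls, so that $\pi(U)\le e^{-4d}$. The $b$-diffusion has the finite invariant measure $\mu=\pi\exp(\Phi+\sum_j\varphi_{x_j})$, where the sum runs over the nudges in $b$. Off $A$ we have $\Phi=0$, and $|\varphi_{x_j}|\le d$ by \eqref{eq:bump}. Thus
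\[
\int v\,\dd\mu=\mu(A^C)\le1+e^d\pi(U)\le2.
\]
On $\{F=0\}\setminus U$ we have $\mu=e^{24m}\pi$. Since $v\le1$, inequality \eqref{eq:change} now gives
\[
\int_Gv(\Gamma(x))\,\pi(\dd x)\le e^{12m}\big(e^{-4d}+2e^{-24m}\big)\le3e^{-12m}.
\]
By \eqref{eq:ballmass}, the probability that $x_i\in G$ but $i$ is inactive is at most $e^{-4d}$. Take expectations in \eqref{eq:oneseed}, apply Cauchy--Schwarz, and average over $i$. For the process \eqref{eq:sde} we obtain
\[
\PP(X_t\in A)\ge\pi(G)-2e^{-3m}-Ce^{-cd}.
\]
We may assume $m/d$ is so small that all terms exponentially small in $d$ sum to at most $e^{-3m}$. By \eqref{eq:trapmass} and \eqref{eq:Gmass},
\[
\E\,\TV\big(\cL(X_t\mid S),\pi\big)\ge\PP(X_t\in A)-\pi(A)\ge M_n(c\rho_*)-e^{-3m/2}-4e^{-3m}.
\]
As $m\ge L\ge2$, the last two terms total at most $e^{-L}$. This proves Theorem \ref{thm:lower}.\qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:stable}}\label{sec:upperproofs}

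Again $\Lambda=1$. Fix a rule. Let $I$ be uniform on $\{1,\dots,n\}$, and let $S'$ be $S$ with $x_I$ replaced by an independent draw from $\pi$. Put
\[
r=\hat s_S-s,\qquad r'=\hat s_{S'}-s,\qquad\psi=r-r'.
\]
Then $\psi$ is $\gamma$-Lipschitz and $\|\psi\|_2\le2\eps$. Let $X$ and $Y$ be the $\hat s_S$-diffusion and the $s$-diffusion from $x_I$, with the same Brownian motion. Unconditionally, $Y$ is stationary and independent of $S'$, so
\begin{equation}\label{eq:ghost}
\E|r'(Y_u)|^2\le\eps^2\qquad\text{for all }u\ge0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Set $\tau=1/\rho\le1/2$. We begin by applying the soft covering argument of information theory \cite{Wyner,HV} to the Langevin kernel.

\begin{lemma}[Covering]\label{lem:cover}
$\E\,\TV(\mu_nP_\tau,\pi)\le M_n(e^{10}\rho)+2e^{-d}$.
\end{lemma}
\begin{proof}
Let $k(x,\cdot)$ be the density of $P_\tau(x,\cdot)$ with respect to $\pi$. By the formulas of Girsanov and It\^o, the law of the $s$-diffusion from $x$ has density
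\[
\exp\Big(\frac{V(x)-V(\omega_\tau)}2+\int_0^\tau\Big(\frac{\Delta V}2-\frac{|\nabla V|^2}4\Big)(\omega_u)\,\dd u\Big)
\]
with respect to the law of $\omega=x+\sqrt2B$. Since $\Delta V\le d$,
\[
k(x,y)\le\tau^{-d/2}\exp\Big(\frac{\tau d}2+\frac{V(x)+V(y)}2-\frac{|x-y|^2}{4\tau}\Big)\le\frac{\tau^{-d/2}}{\pi(x)}\,e^{\tau(d+|s(x)|^2)/2}.
\]
For the second inequality, use $V(y)\le V(x)+|s(x)||x-y|+|x-y|^2/2$ and $\tau\le1/2$, and maximize over $|x-y|$.

Let $G'=\{x:|s(x)|\le3\sqrt d,\ n\pi(x)>(e^{10}\rho)^{d/2}\}$. For $x\in G'$ the bound gives $k(x,\cdot)\le ne^{-2d}$. Put $f(y)=n^{-1}\sum_i\one_{G'}(x_i)k(x_i,y)$. By stationarity, $\E f(y)\le1$ for almost every $y$, and hence $\mathrm{Var}f(y)\le e^{-2d}$. Moreover $\int\E f\,\dd\pi=\pi(G')$. Therefore
\[
\E\,\TV(\mu_nP_\tau,\pi)\le\E\int(1-f)_+\dd\pi\le1-\pi(G')+e^{-d}.
\]
Lemma \ref{lem:score} completes the proof.
\end{proof}

\textbf{Bounding the displacement:} Let $\Theta$ be an independent uniform variable on $[0,1]$, and let $\cE_0$ be the event that $\Theta\cdot\frac{\dd(\mu_nP_\tau)}{\dd\pi}(Y_\tau)\le1$. Then $\PP(\cE_0^C\mid S)=\TV(\mu_nP_\tau,\pi)$, and
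\begin{equation}\label{eq:dom}
\PP(\cE_0,\ Y_\tau\in\cdot\mid S)\le\pi(\cdot).
\end{equation}
Let $\cE$ be the intersection of $\cE_0$, $\cB(\tau,1)$ and the four events
\[
|s(x_I)|\le3\sqrt d,\qquad|r(Y_\tau)|\le1,\qquad|r'(Y_\tau)|\le1,\qquad\int_0^\tau|r'(Y_u)|\,\dd u\le1.
\]
We control $r$ by \eqref{eq:dom} and $r'$ by \eqref{eq:ghost}. With Markov's inequality and Lemmas \ref{lem:score}, \ref{lem:short} and \ref{lem:cover}, this gives
\begin{equation}\label{eq:Eprob}
\PP(\cE^C)\le M_n(e^{10}\rho)+5e^{-d/8}+3\eps.
\end{equation}
On $\cE$ we have $|\psi(Y_\tau)|\le2$, and $|Y_u-Y_\tau|\le28\sqrt{\tau d}$ for $u\le\tau$. Hence $|\psi(Y_u)|\le2+28\gamma\sqrt{\tau d}$ on $[0,\tau]$. Since $\frac{\dd}{\dd u}(X_u-Y_u)=\hat s(X_u)-\hat s(Y_u)+r(Y_u)$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:track}
|X_\tau-Y_\tau|\le e^\tau\int_0^\tau|r(Y_u)|\,\dd u\le D:=4+56\gamma\sqrt{d\tau^3}\qquad\text{on }\cE.
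\end{equation}

\textbf{The effect of a bounded displacement:} Write $\E_S$ for expectation given $S$, and put $\hat P=P^{\hat s}$ and $N=e^{1/2+2D^2}$. For $\theta\in[0,1]$ let $Z^\theta=Y_\tau+\theta(X_\tau-Y_\tau)$. Apply Lemma \ref{lem:harnack} with $b=\hat s$, $b'=s$, $z=Z^\theta$ and $y=Y_\tau$. By \eqref{eq:dom}, Cauchy--Schwarz and stationarity, every measurable $g:\R^d\to[0,1]$ satisfies
\begin{equation}\label{eq:transfer}
\E_S\big[\one_\cE\,\hat P_1g(Z^\theta)\big]\le N(\|g\|_2+\eps).
\end{equation}

Fix a smooth, compactly supported $f:\R^d\to[0,1]$. Put $u=t-\tau-1\ge t/2>1$ and $H=P_uf$. We need three bounds:
\begin{equation}\label{eq:H}
\|\hat P_uf-H\|_2\le\eps\sqrt u,\qquad|\nabla H|\le1,\qquad\|\nabla H\|_2^2\le e^{-\lambda u}/u.
\end{equation}
For the first, Lemma \ref{lem:girsanov} gives $|\hat P_uf-H|^2\le\int_0^uP_{u'}|r|^2\dd u'$ pointwise, and we integrate against $\pi$. The second follows from the reverse local Poincar\'e inequality $(1-e^{-2u})|\nabla P_uf|^2\le P_uf^2-(P_uf)^2$, which holds when $\nabla^2V\succeq-I_d$ \cite[Theorem 4.7.2]{BGL}. The third follows from the spectral theorem and $\sup_{y\ge\lambda}ye^{-2yu}\le e^{-\lambda u}/u$.

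By the Markov property at time $\tau$, and \eqref{eq:transfer} with $g=|\hat P_uf-H|$,
\[
\E_Sf(X_t)\le\PP(\cE^C\mid S)+\E_S\big[\one_\cE\,\hat P_1H(X_\tau)\big]+2N\eps\sqrt t.
\]
For fixed noise, the time-one position of the $\hat s$-diffusion is an $e$-Lipschitz function of its starting point. Integrating $\nabla H$ along the image of the segment from $Y_\tau$ to $X_\tau$ gives, on $\cE$,
\[
\hat P_1H(X_\tau)\le\hat P_1H(Y_\tau)+eD\int_0^1\hat P_1|\nabla H|(Z^\theta)\,\dd\theta.
\]
By \eqref{eq:transfer} and \eqref{eq:H}, the last term contributes at most $eDN(\|\nabla H\|_2+\eps)$. For the other term, \eqref{eq:dom} and Lemma \ref{lem:girsanov} give
\[
\E_S\big[\one_\cE\,\hat P_1H(Y_\tau)\big]\le\int\hat P_1H\,\dd\pi\le\int P_1H\,\dd\pi+\eps=\int f\,\dd\pi+\eps.
\]
Combining these bounds and taking the supremum over $f$,
\[
\TV\big(\cL(X_t\mid S),\pi\big)\le\PP(\cE^C\mid S)+CDN\big(\eps\sqrt t+t^{-1/2}e^{-\lambda t/4}\big).
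\]
Finally $DN\le Ce^{C\gamma^2d\tau^3}$. Taking expectations and using \eqref{eq:Eprob} proves Theorem \ref{thm:upper}.\qed

\subsection{Proof of Theorem \ref{thm:stable}}

Put $\eta=(\eps\sqrt t)^{1/2}$. Since $\alpha\le\beta\le1$, the claim is trivial unless $t\ge1$ and $\eta\le1$, which we assume. Let $b=s+\psi=\hat s-r'$, and let $W$ be the $b$-diffusion from $x_I$. Write $\mathcal F=(S,S',I)$. By convexity of TV, it suffices to bound $\E\,\TV(\cL(X_t\mid\mathcal F),\pi)$.

\textbf{$X$ is close to $W$:} Let $\bar Y$ be the $s$-diffusion started from an independent draw from $\pi$, with the same Brownian motion as $Y$. Strong convexity gives $|Y_u-\bar Y_u|\le e^{-\alpha u}|x_I-\bar Y_0|$, so
\[
\int_0^t|\psi(Y_u)|^2\dd u\le\frac{\gamma^2}\alpha|x_I-\bar Y_0|^2+2\int_0^t|\psi(\bar Y_u)|^2\dd u.
\]
The Poincar\'e inequality gives $\E|x_I-\bar Y_0|^2\le2d/\alpha$. Under an $\alpha$-strongly log-concave measure, a $1$-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-\alpha y^2/2}$ \cite[Chapter 5]{BGL}. Applied to $\pi\otimes\pi$, this gives $\PP(|x_I-\bar Y_0|>4\sqrt{d/\alpha})\le e^{-d}$. Also, $\bar Y$ is stationary and independent of $\mathcal F$, so $\E\int_0^t|\psi(\bar Y_u)|^2\dd u\le4\eta^4$. With $K=2+16\gamma^2d/\alpha^2$, we obtain
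\[
\PP\Big(\int_0^t|\psi(Y_u)|^2\dd u\ge K\Big)\le e^{-d}+4\eta^4,\qquad\PP\Big(\int_0^t|r'(Y_u)|^2\dd u\ge\eta^2\Big)\le\eta^2,
\]
where the second bound follows from \eqref{eq:ghost}. Apply \eqref{eq:g1} given $\mathcal F$, with $Z=Y$ and $\xi=-\psi(Y)$, and then average using Jensen's inequality:
\[
\PP\Big(\int_0^t|r'(W_u)|^2\dd u\ge\eta^2\Big)\le e^{K/4}\big(3\eta+e^{-d/2}\big).
\]
Now apply \eqref{eq:g2} with drift $\hat s$, with $Z=W$ and $\xi=-r'(W)$, and with threshold $\eta^2$. This yields
\begin{equation}\label{eq:XW}
\E\,\TV\big(\cL(X_t\mid\mathcal F),\cL(W_t\mid\mathcal F)\big)\le e^{K/4}\big(4\eta+e^{-d/2}\big).
\end{equation}

\textbf{$W$ is close to $\pi$:} The field $b$ is $2$-Lipschitz and satisfies $\langle b(z)-b(y),z-y\rangle\le-\frac\alpha2|z-y|^2$. The interpolation in the proof of Lemma \ref{lem:harnack}, with $b'=b$, now has $|\xi|\le3|z-y|$. So Lemma \ref{lem:girsanov} gives $\TV(P_1^b(z,\cdot),P_1^b(y,\cdot))\le3|z-y|$. Using common noise up to time $t-1$, we get
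\[
\TV\big(P_t^b(z,\cdot),P_t^b(y,\cdot)\big)\le3e^{-\alpha(t-1)/2}|z-y|.
\]
Lemma \ref{lem:girsanov} also gives $\TV(\pi P_t^b,\pi)\le\|\psi\|_2\sqrt t\le2\eta^2$. Taking $z=x_I$ and averaging over $y\sim\pi$,
\[
\E\,\TV\big(\cL(W_t\mid\mathcal F),\pi\big)\le C\sqrt{d/\alpha}\,e^{-\alpha t/2}+2\eta^2.
\]
Adding \eqref{eq:XW} proves Theorem \ref{thm:stable}.\qed

\section{Proofs for Subsection \ref{sub:threshold}}\label{sec:corproofs}

We return to general $\Lambda$. We need a crude form of the concentration of information for log-concave measures \cite{BM}. Suppose $V$ is convex, with minimum $V_0$ at $x_*$. Then
\[
\int e^{(V-V_0)/2}\dd\pi=\int e^{-(V(x)+V_0)/2}\dd x\le\int e^{-V((x+x_*)/2)}\dd x=2^d.
\]
The inequalities of Jensen and Markov give
\begin{equation}\label{eq:info}
V_0\le h(\pi)\le V_0+2d,\qquad\pi(V>V_0+4d)\le e^{-d}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:size}]
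The hypotheses imply $L\le d$, $\rho_*\ge2\Lambda$ and $3\le\Lambda t\le e^d$. The lower bound in \eqref{eq:twosided} is Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:upper} with $\rho$ a large constant multiple of $\rho_*$, so that the exponential factor is at most $e^{L/8}$. In the given range of $t$, we have $\eps\sqrt t\le e^{-L/2}$ and $e^{-\lambda t/4}/\sqrt{\Lambda t}\le e^{-L/4}$. This proves \eqref{eq:twosided}.

Now let $\pi$ be log-concave. By \eqref{eq:info}, $|\log\pi(x)+h(\pi)|\le4d$ outside a set of mass at most $e^{-d}$. So, for a large enough universal $C'$, we have $M_n(c\rho_*)\ge1-e^{-d}$ when $n\le e^{-C'd}n_*$, and $M_n(C\rho_*)\le e^{-d}$ when $n\ge e^{C'd}n_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
For the first claim, take $C_\Lambda$ to be at least a large multiple of $\Lambda^2$. Then Theorem \ref{thm:lower} applies, and $n\pi(x)\le n\Lambda^{d/2}\le(c\rho_*)^{d/2}$ for all $x$. Hence $M_n(c\rho_*)=1$.

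For the second, $\nabla^2V\succeq I_d$ implies $V_0\le d$. By \eqref{eq:info}, $\pi(x)\ge e^{-5d}$ outside a set of mass at most $e^{-d}$. Put $\rho=c_0n^{2/d}$, with $c_0$ a universal constant small enough that $M_n(C\rho)\le e^{-d}$.

If $\rho\ge2\Lambda$, apply Theorem \ref{thm:upper}. Here $\lambda\ge1$, and the exponent is at most $C\Lambda c_\Lambda L/c_0^3\le L/8$ for small $c_\Lambda$. Since $\eps\sqrt t\le e^{-L/2}$ and $e^{-\lambda t/4}\le e^{-L/2}$, the claim follows.

If $\rho<2\Lambda$, then $\gamma^2d\le(2\Lambda/c_0)^3c_\Lambda L\le L/32$ for small $c_\Lambda$. In particular $\gamma\le1/2$. Theorem \ref{thm:stable} with $\alpha=1$ gives
\[
\Err_n(t)\le C\sqrt{\Lambda d}\,e^{-L}+Ce^{L/8}\big(e^{-L/4}+e^{-d/2}\big)\le C_\Lambda e^{-L/8},
\]
because $\log d\le L\le d$.
\end{proof}

\end{document}
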